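# Exponential concentration in time: the exact limit of symmetry engineering in quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries keep the outputs of a scrambling quantum reservoir from concentrating exponentially in the number of qubits, and tailoring them has been proposed as a route to scalable quantum reservoir computing (QRC). We determine how far this route leads. For every symmetry, system size and choice of measurements, a linear readout needs $e^{\Omega(\tau)}$ shots to recall an input injected $\tau$ steps earlier. The only condition on the encoding is that the mean input state be invertible, which is automatic for one input qubit. For binary data we find the exact optimal exponent over all symmetries, as a function of the accuracy, and construct symmetries that attain it. The exponent jumps as soon as the two input states cease to be orthogonal. Under off-diagonal eigenstate thermalization and a non-resonance condition, the exponential cost also holds for one fixed Hamiltonian, for almost all long input intervals.

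*Introduction –* A quantum reservoir computer feeds a time series into a fixed many-body system and trains only a linear combination of measured quantities [1]. Chaotic dynamics spreads each input over the whole system, but it can also make the outputs exponentially insensitive to the data. Sannia, Giorgi and Zambrini [2] showed that symmetries remove this exponential concentration, because the populations of the symmetry sectors survive scrambling. They used this to tell two constant series apart, and proposed searching for the symmetries best suited to other temporal tasks.

A visible signal is not yet a usable memory. The readout must also separate the input of $\tau$ steps ago from its neighbours. Can any symmetry do so at polynomial cost?

Known limits leave this open. Exponential forgetting has been established for Haar-random reservoirs without symmetry [3], and for random-matrix Hamiltonians under a numerically tested decorrelation assumption [4]. The size-independent memory ceiling of Ref. [5] relies on depolarizing noise. Markovian reservoirs forget exponentially [6], but at a rate that a symmetry can make arbitrarily small. Bounds from sampling noise [7] concern the total capacity.

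Here we show that the answer is no, and we solve the optimization over symmetries exactly. A symmetry can remove the exponential cost in the system size, but an exponential cost in the delay always remains.

*Quantum reservoir model –* The reservoir has $n$ qubits, of which $m$ receive the input, and $d=2^m$. The inputs $s_k$ are independent and identically distributed, and are encoded in states $\sigma(s_k)$. One step is

$$\rho_k=\Lambda\,\mathcal R_{\sigma(s_k)}(\rho_{k-1}),\qquad \mathcal R_\sigma(\rho)=\sigma\otimes \mathrm{Tr}_m\,\rho . \tag{1}$$

We call the reservoir *equilibrating* if the channel $\Lambda$ satisfies $\Lambda^2=\Lambda$.

The main example is a *symmetric scrambler*, for which $\Lambda$ is the Haar average over all unitaries commuting with a given family of symmetry operators. For commuting symmetries with sector projectors $P_l$ of rank $D_l$, this is the average computed in Ref. [2]:

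$$\Lambda(\rho)=\sum_l \mathrm{Tr}(P_l\rho)\,P_l/D_l . \tag{2}$$

Non-Abelian and nonlocal symmetries are allowed, in any number. Dephasing in an energy eigenbasis and complete dissipative relaxation are also equilibrating. A fixed unitary is treated later.

Unless stated otherwise, $\rho_k=\rho(s_k,s_{k-1},\dots)$ is any stationary solution of Eq. (1), and $\bar\rho=\mathbb E\rho_k$. Under the echo state property, this is the state reached after washout.

We assume that $\bar\sigma=\mathbb E\,\sigma(s)$ is invertible, as it is for every nonconstant single-qubit encoding, and set

$$c=\frac1{\mathrm{Tr}\,\bar\sigma^{-1}},\qquad \kappa=\frac{c}{1-c}\le\frac13 .$$

The reservoir is *balanced* if $\mathcal R_{\bar\sigma}(\bar\rho)=\bar\rho$.

A *readout with $S$ shots* measures $S$ copies of $\rho_k$, each with an arbitrary POVM, and returns $y_k=\sum_{a=1}^S f_a(x_a)$. Here $x_a$ are the outcomes and $f_a$ are arbitrary real functions. This includes every linear combination of estimated expectation values, local or not.

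A *target of width $w$* is a function $g_k=g(s_{k-w+1},\dots,s_k)$, possibly nonlinear, with zero mean and unit variance. Its capacity [8] at delay $\tau$ is

$$C(\tau)=\sup_y\frac{\mathrm{Cov}(y_k,g_{k-\tau})^2}{\mathrm{Var}\,y_k}.$$

Thus $1-C(\tau)$ is the least mean squared error.

*Theory framework –* All proofs are in the Supplementary Material. The starting point is that an equilibrating reservoir cannot keep exact time.

**Lemma 1** (Idle steps): *The averaged step $M=\Lambda\mathcal R_{\bar\sigma}\Lambda$ of an equilibrating reservoir has the form $M=c\Lambda+(1-c)\mathcal N$, where $\mathcal N=\Lambda\mathcal N\Lambda$ is a channel.*

This is a form of the Pimsner–Popa inequality [9]. With probability $c$ the averaged step does nothing, so the age of a stored input is blurred by about $\sqrt\tau$ steps. The next result bounds how much of the blur can be undone.

**Theorem 1** (Concentration in time): *For every equilibrating reservoir, every target of width $w$, and all $\tau\ge0$ and $S\ge1$,*

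$$C(\tau)\le 2w\sqrt{\frac{1+\ln S}{\kappa(\tau+1)}} . \tag{3}$$

*If the reservoir is balanced, then also*

$$C(\tau)\le \frac{2w\,(5+\ln S)}{\pi(\tau+1)} . \tag{4}$$

*Every symmetric scrambler with $\bar\sigma=\mathbb 1/d$ is balanced.*

Neither bound involves $n$, the symmetries or the number of observables.

**Corollary 1** (No symmetry suffices): *Reaching capacity $C$ at delay $\tau$ requires $S\ge\exp[\kappa C^2(\tau+1)/(4w^2)-1]$. For a fixed encoding, target and $C>0$, polynomially many shots in $n$ reach only delays $O(\log n)$.*

By comparison, a unitary shift register of $\tau+1$ qubits recalls an orthogonally encoded bit perfectly with one shot.

The two bounds have classical relatives. Lemma 1 confines the relevant spectrum to a disc tangent to the unit circle, the geometry that governs mean-based trace reconstruction [10]. In the balanced case the spectrum is real, and recall resembles the ill-conditioned inversion of a Laplace transform [11]. Limits on the memory of normal linear networks [12] are in the same spirit.

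We now turn to the best that symmetry engineering can achieve.

**Definition 1** (Recall task): *The inputs $s_k=\pm1$ are equiprobable and are encoded in two pure qubit states with overlap $b=|\langle\psi_+|\psi_-\rangle|<1$. The target is $g_k=s_k$. Let $S_*(\tau,C)$ be the least number of shots with which some symmetric scrambler, on any number of qubits, reaches $C(\tau)\ge C$.*

**Theorem 2** (Optimal symmetries): *For $0<C<1$, the limit $r(C)=\lim_{\tau\to\infty}\tau^{-1}\ln S_*(\tau,C)$ exists and equals*

$$r(C)=\begin{cases}2\pi\,\sin\dfrac{\pi C}{2}, & b=0,\\[3mm] 4\,\dfrac{1-b^2}{3+b^2}\,\sin^2\dfrac{\pi C}{2}, & 0<b<1 .\end{cases} \tag{5}$$

*It is attained by reservoirs of the form (2) that have the echo state property and measure only the sector label.*

Non-Abelian symmetries therefore do not improve the exponent. Equation (5) is also discontinuous in the encoding. At $C=1/2$, orthogonal inputs have exponent $\pi\sqrt2\approx4.44$, while every nonorthogonal pair has exponent below $2/3$.

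*Analytical QRC examples –* We first revisit the symmetry that solves the discrimination task of Ref. [2].

**Proposition 1** (Conserved magnetization): *Let the symmetry be $\sum_iZ_i$, with inputs $|0\rangle$ and $|1\rangle$ in the recall task. Each $\langle Z_i\rangle$ has variance $1/(2n-1)$ over the inputs, so it does not concentrate exponentially. Nevertheless, $C(\tau)\le1/(e\tau)$ for all $\tau\ge1$, $n$ and $S$.*

The optimal symmetries are nonlocal and depend on $\tau$. For $b=0$, a sector records one bit and a rate at which that bit is overwritten. The readout combines many rates.

For $b>0$, the mean input is not maximally mixed and can serve as fuel. It pumps the reservoir into ever smaller sectors, as if charging a battery. The reservoir then runs through a tree of rapidly growing sectors and records inputs on the way, like an entropically driven Brownian computer [13]. These sectors entangle the input qubit with the rest, in a way that brings the idling probability down to the value $c$ of Lemma 1. A smaller $b$ lengthens the charging stage only by a constant factor, which explains the jump in Eq. (5).

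*QRC with a fixed Hamiltonian –* An analogue reservoir reuses the same $U=e^{-iH\Delta t}$ at every step, so its state is correlated with $U$. Replacing $U$ by an average then needs justification. The multitime equilibration theorems of Ref. [14] average over separate waiting times, whereas here they are all equal.

Write $H=\sum_eE_eP_e$ with distinct $E_e$. Run the reservoir for $T$ steps from any state commuting with $H$. Measure every shot with one POVM that has $N$ outcomes and does not depend on $\Delta t$; it may include a random choice of setting. The readout is linear in the outcome frequencies, and its weights may be retrained for each $\Delta t$. We assume the following.

(a) *Non-resonance.* $\sum_en_eE_e\neq0$ for every nonzero integer vector with $\sum_en_e=0$ and $\sum_e|n_e|\le4T$.

(b) *Off-diagonal eigenstate thermalization* [15]. There is a set $\mathcal B$ of levels, with multiplicities at most $\nu$, such that $\|P_eAP_f\|\le\eta\|A\|$ for distinct $e,f\in\mathcal B$ and all operators $A$ on the input qubits.

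(c) *Operation in the bulk.* When $U$ is replaced by $\Lambda(\rho)=\sum_eP_e\rho P_e$, the input-averaged probability of visiting a level outside $\mathcal B$ during the run is at most $\eta$.

If $\bar\sigma$ and the initial state are maximally mixed, (c) holds once $\mathcal B$ misses at most a fraction $\eta/(T+1)$ of the eigenstates. Any symmetry compatible with (a)–(c) is allowed.

**Theorem 3** (Fixed Hamiltonian): *Fix an encoding and a bounded target of width $w$. Suppose that (a)–(c) hold with $\eta=e^{-\Omega(n)}$, and that $T,S,N,\nu=e^{o(n)}$. Then, for all $\Delta t>0$ outside a set of upper density $e^{-\Omega(n)}$,*

$$C(\tau)=O\Big(\sqrt{\ln(S\tau)/\tau}\Big)\qquad\text{for all }2\le\tau\le (T-w)/2 .$$

*The implied constant depends only on the encoding and the target.*

The proof tracks the energy levels visited by the reservoir, adapting Zhandry's recording technique [16]. Conditions (a)–(c) are hypotheses on $H$, and we do not verify them for the Ising reservoir of Refs. [1,2].

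*Discussion and conclusion –* Equilibration between inputs makes long recall exponentially expensive, whichever quantities are conserved. For binary recall, Eq. (5) gives the exact cost. This is consistent with the absence of concentration in $n$ found in Ref. [2], since distinguishing two constant series requires no time resolution.

The hypotheses indicate where scalable designs may be found. Our bounds do not cover nonlinear post-processing, stored measurement records, or fixed pure ancillas injected with the data, which make $\bar\sigma$ singular. They also do not cover reservoirs that are kept from equilibrating. This supports the interest in the edge of chaos [17] and in coherent routing [18]. Within the model (1), with a fixed encoding and a linear readout, efficient long recall requires dynamics that does not equilibrate between inputs.

---

# Supplementary Material

## Proofs of the results in the main text

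### Proof of Lemma 1

On the input qubits, $\mathcal R_{\bar\sigma}-c\,\mathrm{id}$ has Choi matrix $\bar\sigma\otimes\mathbb 1-c|I\rangle\langle I|$, where $|I\rangle=\sum_i|ii\rangle$. This is positive because $c\langle I|\bar\sigma^{-1}\otimes\mathbb 1|I\rangle=1$. Hence $\mathcal R_{\bar\sigma}=c\,\mathrm{id}+(1-c)\mathcal N_0$ for a channel $\mathcal N_0$. Compose with $\Lambda$ on both sides. ∎

### Proof of Theorem 1

**Step 1: the response sequence.** Normalize $\mathbb Ey_0=0$ and $\mathrm{Var}\,y_0=1$, and put $h_j=\mathbb E[y_0g_{-j}]$. We must bound $h_\tau^2$.

The $g_{-j}$ with $j$ in one residue class modulo $w$ are orthonormal. Bessel's inequality therefore gives $\sum_j|\mathbb E[Yg_{-j}]|^2\le w\,\mathbb E|Y|^2$ for every random variable $Y$. In particular $\|h\|^2\le w$, and

$$h_\tau^2=\sum_{j\ge\tau}(h_j^2-h_{j+1}^2)\le2\sqrt w\Big(\sum_{j\ge\tau}(h_{j+1}-h_j)^2\Big)^{1/2}. \tag{S1}$$

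Let $\{E^a_x\}$ be the POVM of shot $a$, and set $O_a=\sum_xf_a(x)E_x^a$ and $O=\sum_aO_a$. Given the inputs, the shots are independent, and the variance of $f_a(x_a)$ is at least the quantum variance $\mathrm{Var}_{\rho_0}O_a$. So

$$\mathrm{Var}_{\rho_0}O\le S\sum_a\mathrm{Var}_{\rho_0}O_a\le S\,\mathrm{Var}(y_0\mid s).$$

Since $\mathbb E[y_0\mid s]=\mathrm{Tr}\,O\rho_0$, averaging gives $\mathrm{Tr}\,\bar\rho O^2\le S$.

Equip operators with the inner product $\mathrm{Tr}\,\bar\rho\,V^\dagger V'$, modulo null vectors. Define the linear functional $v(V)=\mathbb E[g_0\mathrm{Tr}\,V\rho_0]$, and let $\mathsf M$ be the Heisenberg-picture map of $M$. Independence of the inputs gives $\mathbb E[g_{-j}\mathrm{Tr}\,V\rho_0]=v(\mathsf M^jV)$. Using $|\mathrm{Tr}\,V\rho|^2\le\mathrm{Tr}\,\rho V^\dagger V$, we obtain

$$h_j=v(\mathsf M^jO),\qquad\|O\|^2\le S,\qquad\sum_{j\ge0}|v(\mathsf M^jV)|^2\le w\|V\|^2\ \text{ for all }V. \tag{S2}$$

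By the Kadison–Schwarz inequality, the Heisenberg map of any channel fixing $\bar\rho$ is a contraction for this inner product. This applies to $M$ and $\Lambda$, and hence to $\mathcal N$. An idempotent contraction is an orthogonal projection, so $\Lambda^\dagger$ is one. As $v\circ\Lambda^\dagger=v$, we may project $O$ onto its range and work there. On that range, Lemma 1 gives $\|\mathsf M-c\|\le1-c$.

The fixed vectors of a contraction form a reducing subspace, and $v$ vanishes on it by (S2). We project it out as well. The spectrum of $\mathsf M$ now lies in the open unit disc, so $h$ decays exponentially.

**Step 2: the general bound.** The Laguerre functions $\ell_j(x)=e^{-x/2}L_j(x)$ form an orthonormal basis of $L^2(0,\infty)$. They satisfy the standard identities

$$\sum_jz^j\ell_j(x)=\frac{e^{-x\,a(z)}}{1-z},\qquad a(z)=\frac1{1-z}-\frac12\qquad(|z|<1), \tag{S3}$$

$$x\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1},\qquad(2x\partial_x+1)\ell_j=(j+1)\ell_{j+1}-j\ell_{j-1}. \tag{S4}$$

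Put $\hat h=\sum_jh_j\ell_j$ and $A=a(\mathsf M)$. Then $\hat h(x)=v\big((1-\mathsf M)^{-1}e^{-xA}O\big)$.

For $V=(1-\mathsf M)V'$, the inequality $\|(1-c)V'-V\|\le(1-c)\|V'\|$ expands to $2(1-c)\,\mathrm{Re}\langle V,V'\rangle\ge\|V\|^2$. This says $\mathrm{Re}\langle V,AV\rangle\ge\frac\kappa2\|V\|^2$, so $\|e^{-xA}\|\le e^{-\kappa x/2}$.

Shifting $\hat h$ by $x_0$ amounts to replacing $O$ by $e^{-x_0A}O$. Parseval's identity and (S2) thus give

$$\int_{x_0}^\infty|\hat h|^2dx\le w\min\{1,Se^{-\kappa x_0}\}. \tag{S5}$$

Integrating over $x_0$ and using (S4),

$$\sum_j(j+1)(h_{j+1}-h_j)^2=\int_0^\infty x|\hat h|^2dx\le\frac{w(1+\ln S)}\kappa .$$

Together with (S1), this proves Eq. (3).

**Step 3: the balanced bound.** Now $\mathcal R_{\bar\sigma}^\dagger$ is also an idempotent contraction, hence an orthogonal projection. Therefore $\mathsf M=\Lambda^\dagger\mathcal R^\dagger_{\bar\sigma}\Lambda^\dagger$ is positive semidefinite. On the direct sum of two copies of the space, define

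$$\tilde{\mathsf M}=\begin{pmatrix}0&\sqrt{\mathsf M}\\ \sqrt{\mathsf M}&0\end{pmatrix},\qquad\tilde v(V,V')=v(V),\qquad\tilde O=(O,0).$$

The last inequality of (S2) also holds for $\tilde v$ and $\tilde{\mathsf M}$, as one sees by treating even and odd powers separately. The sequence $\tilde v(\tilde{\mathsf M}^i\tilde O)$ is $(h_0,0,h_1,0,\dots)$, and $\tilde A=a(\tilde{\mathsf M})$ is positive definite.

The Mellin transform $u\mapsto(2\pi)^{-1/2}\int_0^\infty x^{-1/2+i\xi}u(x)\,dx$ is unitary onto $L^2(\mathbb R)$. It turns $x\partial_x+\frac12$ into multiplication by $-i\xi$. Let $\check h$ be the Mellin transform of $\sum_jh_j\ell_{2j}$. By (S3) and $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$,

$$|\check h(\xi)|^2=\frac{\big|\tilde v\big((1-\tilde{\mathsf M})^{-1}\tilde A^{-1/2-i\xi}\tilde O\big)\big|^2}{2\cosh\pi\xi}.$$

Shifting the numerator by $\pm\xi_0$ replaces $\tilde O$ by $\tilde A^{\mp i\xi_0}\tilde O$, which has the same norm. Also $\cosh\pi(\xi+\xi_0)\ge\cosh\pi\xi\,\cosh\pi\xi_0$ for $\xi,\xi_0\ge0$. Each of the two tails is therefore at most $wS/\cosh\pi\xi_0$, and

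$$\int_{|\xi|>\xi_0}|\check h|^2d\xi\le w\min\{1,4Se^{-\pi\xi_0}\}. \tag{S6}$$

Integrating against $2\xi_0\,d\xi_0$ and using (S4),

$$\sum_j\big[(j+1)h_{j+1}-(j+\tfrac12)h_j\big]^2=\int\xi^2|\check h|^2d\xi\le\frac{w(\ln4S+\sqrt2)^2}{\pi^2}. \tag{S7}$$

The sequence $(j+1)(h_{j+1}-h_j)$ differs from the bracket by $h_j/2$. Its norm is therefore at most $\sqrt w\,(5+\ln S)/\pi$. Together with (S1), this proves Eq. (4).

Finally, let $\bar\sigma=\mathbb 1/d$ and let $\Lambda$ be a symmetric scrambler. Both $\mathcal R_{\bar\sigma}$ and $\Lambda$ are then orthogonal projections for the Hilbert–Schmidt product. So $\bar\rho=\Lambda\mathcal R_{\bar\sigma}\bar\rho$ forces $\mathcal R_{\bar\sigma}\bar\rho=\bar\rho$. ∎

### Proof of Theorem 2

In a suitable basis, $\sigma(s)=\frac12(\mathbb 1+bX+s\sqrt{1-b^2}\,Z)$. With $p_\pm=(1\pm b)/2$, we have $c=p_+p_-$ and $\kappa=(1-b^2)/(3+b^2)$. In this proof $r(C)$ denotes the right side of Eq. (5).

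**Step 1: a frequency cutoff.** Put $x_0=4\tau\sin^2(\pi C/2)$ and $\xi_0=2\tau\sin(\pi C/2)$. Define an orthogonal projection $\Pi_\tau$ on $\ell^2(\mathbb N_0)$ as follows.

- For $b>0$, it restricts $\hat h$ to $x\le x_0$. In this case $\kappa x_0=r(C)\tau$.
- For $b=0$, it restricts $\check h$ to $|\xi|\le\xi_0$. In this case $\pi\xi_0=r(C)\tau$.

The second definition is legitimate. By (S4), the Mellin transform of $\ell_i$ is that of $\ell_0$, whose modulus is even, times a polynomial of parity $(-1)^i$. So the range of $h\mapsto\check h$ is invariant under multiplication by bounded even functions.

Let $\Pi_\infty$ be the projection of $\ell^2(\mathbb Z)$ onto frequencies $|\theta|\le\pi C$. For $\phi\in\ell^2(\mathbb Z)$, write $\phi^{(\tau)}_j=\phi_{j-\tau}$ for $j\ge0$. We claim that for finitely supported $\phi$,

$$\|\Pi_\tau\phi^{(\tau)}-(\Pi_\infty\phi)^{(\tau)}\|\to0 . \tag{S8}$$

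The argument is the usual one for slowly varying recurrence coefficients (compare Ref. [19]). Let $J_\tau$ be multiplication by $x/\tau$ in the first case and by $\xi^2/\tau^2$ in the second. By (S4), it is tridiagonal on $\ell^2(\mathbb N_0)$. Its entries near index $\tau$ tend to those of the discrete Laplacian $J_\infty$, whose symbol is $4\sin^2(\theta/2)$.

Hence (S8) holds with the two projections replaced by $p(J_\tau)$ and $p(J_\infty)$, for any polynomial $p$. The spectral measure of $J_\tau$ in $\phi^{(\tau)}$ thus converges, with all moments, to that of $J_\infty$ in $\phi$. The limit is compactly supported and has no atoms.

Both projections are the indicator of $[0,4\sin^2(\pi C/2)]$ applied to these operators. Choose $p$ close to this indicator in $L^2$ of the limiting measure. The corresponding $L^2$ error at finite $\tau$ converges to the same small value. This proves (S8).

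In particular, with $\delta_0$ the unit impulse, $\|\Pi_\tau\delta_0^{(\tau)}\|^2\to\|\Pi_\infty\delta_0\|^2=C$.

**Step 2: the lower bound on shots.** For any symmetric scrambler and normalized readout, (S5) or (S6) with $w=1$ gives

$$|h_\tau|\le\|\Pi_\tau\delta_0^{(\tau)}\|\,\|h\|+\|(1-\Pi_\tau)h\|\le\sqrt C+o(1)+2\sqrt{Se^{-r(C)\tau}} .$$

Applying this with $C'<C$ in place of $C$, and letting $C'\uparrow C$, yields $\liminf\tau^{-1}\ln S_*(\tau,C)\ge r(C)$.

**Step 3: a way to build symmetries.** Decompose the space of the $n-1$ remaining qubits as $\bigoplus_\beta\mathcal V_\beta\otimes\mathbb C^{\mu_\beta}$. We call each summand a *link* of multiplicity $\mu_\beta$. On $\mathbb C^2\otimes\mathcal V_\beta$, choose a projective measurement $\{Q_{\beta,l}\}_l$ whose outcomes are sector labels, and set $P_l=\bigoplus_\beta Q_{\beta,l}\otimes\mathbb 1_{\mu_\beta}$. Under Eq. (2), the label is a Markov chain with

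$$\Pr(l\to l'\mid s)=\sum_\beta\frac{\mu_\beta}{D_l}\,\mathrm{Tr}\big[Q_{\beta,l'}\big(\sigma(s)\otimes\mathrm{Tr}_1Q_{\beta,l}\big)\big]. \tag{S9}$$

Our readouts average a function $F$ of the label over the shots, so $\mathrm{Var}\,y\le\mathrm{Var}\,\mathbb E[F\mid s]+\mathbb EF^2/S$. For each $\varepsilon>0$ and all large $\tau$, we will arrange

$$\mathbb E[F\mid s]=\sum_jh_js_{-j}+o(1),\qquad\|h-(\Pi_\infty\delta_0)^{(\tau)}\|\le\varepsilon,\qquad\mathbb EF^2\le e^{(r(C)+\varepsilon)\tau}, \tag{S10}$$

with the $o(1)$ uniform in the inputs. Then $h_\tau$ and $\|h\|^2$ both equal $C+O(\varepsilon)$. So $S=\lceil e^{(r(C)+2\varepsilon)\tau}\rceil$ shots give capacity at least $C-O(\varepsilon)$. As $C$ is arbitrary and $r$ is continuous, this proves $\limsup\tau^{-1}\ln S_*\le r(C)$.

**Step 4: the construction for $b=0$.** Let $(\nabla\phi)_j=\phi_j-\phi_{j+1}$. Fix a finitely supported real $\phi$ with $\|\nabla\phi-\delta_0\|\le\varepsilon/2$. A long linear ramp rising to $\phi_0=1$, followed by zeros, will do. Put $h'=\Pi_\tau\phi^{(\tau)}$. By (S8), $\nabla h'$ is within $\varepsilon/2+o(1)$ of $(\Pi_\infty\delta_0)^{(\tau)}$.

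In Mellin variables, the Laplace transform is a reflection followed by multiplication by $\Gamma(\frac12+i\xi)$. Since $\check h'$ is supported on $|\xi|\le\xi_0$, the function $\sum_jh_j'\ell_{2j}$ is the Laplace transform of a real $\psi_0$ with $\|\psi_0\|^2\le\|\phi\|^2\cosh(\pi\xi_0)/\pi$. Substituting $a=a(\zeta)$ in the Laplace integral and using (S3),

$$h_j'=\int_{-1}^1\zeta^{2j}\,\frac{\psi_0(a(\zeta))}{1-\zeta}\,d\zeta .$$

The fraction has $L^2$ norm $\|\psi_0\|$. Folding the interval gives a function $\psi$ with

$$(\nabla h')_j=\int_0^1q(1-q)^j\,\psi(\zeta)\,d\zeta,\qquad q=1-\zeta^2,\qquad\|\psi\|^2\le\|\phi\|^2e^{r(C)\tau}.$$

The vector $(q(1-q)^j)_j\in\ell^2$ is continuous in $q\in[0,1]$. Divide the range of $\zeta$ into $G$ equal cells, with $G$ a large power of two. Let $\psi_i$ be the mean of $\psi$ on cell $i$, and $q_i$ the value of $q$ at its midpoint. Then $G^{-1}\sum_i\psi_iq_i(1-q_i)^j$ approximates $\nabla h'$ arbitrarily well in $\ell^2$, and $G^{-1}\sum_i\psi_i^2\le\|\psi\|^2$.

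Take sectors $(i,z)$ with $z=\pm1$, and one further sector, the hub. Let $W$ be a large power of two. We use three kinds of links, all with $\mathcal V_\beta=\mathbb C$.

- For each $i$, a link of even multiplicity $\mu_i=q_iW+O(1)$ measures $Z$ and assigns outcome $z$ to $(i,z)$.
- For each $(i,z)$, a link of multiplicity $(W-2-\mu_i)/2$ belongs entirely to $(i,z)$.
- For each $(i,z)$, a link of multiplicity one measures $X$, assigning $+$ to $(i,z)$ and $-$ to the hub.

The total dimension is $2GW$, and $D_{(i,z)}=W-1$. By (S9), in sector $(i,z)$ the bit $z$ is overwritten by $s$ with probability $q_i'=\mu_i/(W-1)$. With probability $\epsilon_W=1/(2W-2)$ the chain moves to the hub, and otherwise it stays. From the hub it moves to a uniformly random $(i,z)$ with probability $1/2$.

Every sector reaches the hub in one step with probability at least $\epsilon_W$, whatever the input. This gives the echo state property.

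Set $F(i,z)=\psi_iz$, and $F=0$ on the hub. Each $i$ has stationary probability $(1-1/W)/G$, independently of the inputs. Hence $\mathbb EF^2\le\|\psi\|^2$ and $\mathbb E[F\mid s]=\sum_jh_js_{-j}$, with

$$h_j=\frac{1-1/W}G\sum_i\psi_i\,q_i'(1-q_i'-\epsilon_W)^j .$$

Taking first $G$ and then $W$ large gives (S10).

**Step 5: the weights for $b>0$.** Let $B_{jk}=\binom jk(1-c)^kc^{j-k}$. This matrix maps $(\zeta^k)_k$ to $((c+(1-c)\zeta)^j)_j$. Comparing powers of $\zeta$ in (S3) gives

$$\widehat{Bf}(x)=\frac{e^{-\kappa x/2}}{1-c}\,\hat f\Big(\frac x{1-c}\Big),\qquad\|f\|^2=(1-c)\int_0^\infty e^{\kappa x}|\widehat{Bf}|^2dx .$$

In particular $B$ is bounded on $\ell^2$.

For a large constant $Q$, let $\chi(x)=\Pr[\mathrm{Poisson}(Qx)\le Qx_0]$, and define $f$ by $\widehat{Bf}=\chi\ell_\tau$. As a function of $x/\tau$, $\chi$ tends to the sharp cutoff uniformly away from the jump. The limiting measure in Step 1 has no atoms, so $\|Bf-\Pi_\tau\delta_0^{(\tau)}\|\to0$.

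The Chernoff bound reads $\chi(x)\le\exp[tQx_0-Qx(1-e^{-t})]$. Choose $t$ with $Q(1-e^{-t})=\kappa/2$. Then $\|f\|^2\le e^{2tQx_0}$, and $2tQ\to\kappa$ as $Q\to\infty$. Fix $Q$ so large that $\|f\|^2\le e^{(r(C)+\varepsilon/2)\tau}$.

The function $\hat f(u)$ is $e^{-\beta_0u}$ times a polynomial of degree $D=O(\tau)$, with a constant $\beta_0>1/2$. By (S3),

$$\sum_kf_kz^k=\frac{P(z)}{(1-z/z_0)^{D+1}},\qquad\deg P\le D,\qquad z_0=\frac{2\beta_0+1}{2\beta_0-1}>1.$$

On the unit circle, $P$ has $L^2$ norm at most $2^{D+1}\|f\|$. Cauchy's estimate on $|z|=\sqrt{z_0}$ then gives $|f_k|\le e^{O(\tau)}z_0^{-k/2}$. We may therefore set $f_k=0$ for $k\ge L:=\tau^2$, which changes $Bf$ by $o(1)$.

**Step 6: the sectors for $b>0$.** In the $X$ eigenbasis, with the input qubit first, consider the orthonormal basis

$$\Omega=\sqrt{p_-}\,|{+}{+}\rangle+\sqrt{p_+}\,|{-}{-}\rangle,\qquad\varphi_0=|{+}{-}\rangle,$$

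$$\varphi_{\pm1}=\tfrac1{\sqrt2}\big(\sqrt{p_+}\,|{+}{+}\rangle-\sqrt{p_-}\,|{-}{-}\rangle\pm|{-}{+}\rangle\big).$$

Injecting $s$ into $\Omega$ produces $\sigma(s)\otimes\mathrm{diag}(p_-,p_+)$. In that state, $\Omega$ has probability $p_+p_-=c$ for either input. The probabilities of $\varphi_1$ and $\varphi_{-1}$ differ by $\lambda_0s$, where $\lambda_0=p_-\sqrt{p_+(1-b^2)}>0$.

Put $K=2^{\tau^2}$ and fix $1<\gamma<p_+/p_-$. Let $\mu_R=\lceil2/(\gamma-1)\rceil$ and $\mu_{i-1}=\lfloor\gamma\mu_i\rfloor$, with $R$ the least integer for which $\mu_1\ge3^{L+1}K^{L+2}\mu_R$. Since $\mu_{i-1}\ge\frac{1+\gamma}2\mu_i$, we have $R=O(\tau^4)$.

The sectors are the words over $\{-1,0,1\}$ of length at most $L$, together with charging sectors $[1],\dots,[R]$. The links are as follows.

- Each word $u$ has a link with $\mathcal V_\beta=\mathbb C^2$ and multiplicity $K^{|u|+1}\mu_R$. It assigns $\Omega$ to $u$. It assigns $\varphi_z$ to the word $uz$ if $|u|<L$, and to $[1]$ if $|u|=L$.
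- Each $[i]$ has a link with $\mathcal V_\beta=\mathbb C$ and multiplicity $\mu_i$. It measures $X$, assigning $-$ to $[i]$ and $+$ to $[i+1]$. Here $[R+1]$ means the empty word.

To reach dimension $2^n$, take $n$ very large and multiply all multiplicities by the largest integer that fits. Assign the bounded remainder to one sector, in which its relative weight is below $1/K$.

In each word sector, and in $[1]$, the sector's own link carries all but $O(1/K)$ of the weight. Up to total variation $O(1/K)$ per step, (S9) therefore equals the following *ideal chain*.

- A word stays with probability $c$. Otherwise it gains a letter, or moves to $[1]$ if its length is $L$.
- Sector $[1]$ advances with probability $p_+$, and otherwise stays.
- Sector $[i]$, $i\ge2$, advances with probability $\frac{p_+\mu_i}{\mu_{i-1}+\mu_i}\ge\frac{p_+}{1+\gamma}$ and retreats with probability $\frac{p_-\mu_{i-1}}{\mu_{i-1}+\mu_i}\le\frac{\gamma p_-}{1+\gamma}$.

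The *position* of the ideal chain, meaning the word length or the charging index, is an input-independent walk on a ring of $N_r=L+1+R$ sites. Let $\alpha_i^\pm$ be its forward and backward probabilities. For a constant $\delta>0$, all holding probabilities and all differences $\alpha_i^+-\alpha_{i+1}^-$ are at least $\delta$.

It follows that for large $\tau$, from any sector and for any inputs, the true chain is in $[1]$ after $N_r$ steps with probability at least $(\delta/2)^{N_r}$. This gives the echo state property.

**Step 7: the response for $b>0$.** Let $\pi_i$ be the stationary law of the position. The current $\pi_i\alpha_i^+-\pi_{i+1}\alpha_{i+1}^-$ does not depend on $i$. Evaluating it where $\pi_i$ is largest shows that it is at least $\delta/N_r$. So $\pi_i\ge\delta/N_r$ for all $i$. All word lengths have the same weight $\pi_*$, since the current out of each is $(1-c)\pi_i$.

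For the transition operator $\mathsf P$ of the position and any real $\phi$ of mean zero in $L^2(\pi)$,

$$\|\phi\|^2-\|\mathsf P\phi\|^2=\sum_i\pi_i\mathrm{Var}_{\mathsf P(i,\cdot)}\phi\ge\frac{\delta^3}{N_r}\sum_i(\phi_{i+1}-\phi_i)^2\ge\frac{\delta^3}{N_r^2}\|\phi\|^2 .$$

Hence, after some $t_0=\mathrm{poly}(\tau)$ steps, the position is within $1/K$ of stationarity from any start. Enlarge $t_0$, keeping it polynomial, so that also $\Pr[\mathrm{Bin}(t_0,1-c)\le L]\le1/K$.

On words of length $L$, set

$$F(u_1\cdots u_L)=\frac1{\lambda_0\pi_*}\sum_{k<L}f_k\,u_{L-k},$$

and set $F=0$ elsewhere. Then $\|F\|_\infty\le\mathrm{poly}(\tau)\|f\|$.

Replace the last $2t_0$ steps before the measurement by the ideal chain, at a cost $O(t_0/K)$ in total variation. Outside an event of probability $1/K$, every letter of a final word was written in the last $t_0$ steps.

Fix $j<t_0$ and $k<L$. The letter $u_{L-k}$ of a final word of length $L$ is written by input $s_{-j}$ exactly when three things happen:

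1. The chain has length $L-k-1$ just before that input. This has probability $\pi_*+O(1/K)$.
2. It gains a letter. The mean of the letter on this event, weighted by its probability, is $\lambda_0s_{-j}$.
3. It advances exactly $k$ times in the next $j$ steps. This has probability $B_{jk}$.

Summing over $j$ and $k$, and using $\sum_{j\ge t_0}B_{jk}=O(1/K)$, we obtain

$$\mathbb E[F\mid s]=\sum_j(Bf)_j\,s_{-j}+O\big(\mathrm{poly}(\tau)\|f\|/K\big).$$

The error tends to zero because $\|f\|=e^{O(\tau)}$ and $K=2^{\tau^2}$. With Step 5 and (S8), this is (S10). ∎

### Proof of Proposition 1

Let $Z_{\rm tot}=\sum_iZ_i$ and $\lambda=1-1/n$. The states are permutation invariant, so $\langle Z_{\rm tot}\rangle_k=\lambda\langle Z_{\rm tot}\rangle_{k-1}+s_k$. Thus $\langle Z_i\rangle$ has variance $n^{-2}/(1-\lambda^2)=1/(2n-1)$.

The averaged chain is irreducible, so $\bar\rho=\mathbb 1/2^n$. Then $\mathbb E[s_0\rho_0]=\Lambda(Z_1)/2^n=Z_{\rm tot}/(n2^n)$, which is an eigenvector of $M$ with eigenvalue $\lambda$. Every normalized readout therefore has $h_j=\lambda^jh_0$. Since $\|h\|\le1$, we get $h_\tau^2\le(1-\lambda^2)\lambda^{2\tau}\le1/(e\tau)$. ∎

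### Proof of Theorem 3

Let $\rho_k$ be the true state, and let $\omega_k$ be the state obtained with the dephasing map $\Lambda$ in place of $U$. For the POVM $\{E_x\}$, put

$$\Delta=\mathbb E_s\sum_x\big|\mathrm{Tr}\,E_x(\rho_T-\omega_T)\big| .$$

Steps 1 and 2 show that $\Delta$ is exponentially small for most $\Delta t$. Step 3 proves a version of Eq. (3) that tolerates this error and needs no stationarity.

**Step 1: off-diagonal observables.** Fix the inputs. Define $\tilde\rho_k$ and $\tilde\omega_k$ by applying the projector $P_{\mathcal B}=\sum_{e\in\mathcal B}P_e$ initially and after each injection, without renormalizing.

Write $U=\sum_ez_eP_e$. Consider polynomials whose monomials have equal degree, at most $2T$, in $z$ and in $\bar z$. By (a), their long-time average over $\Delta t$ equals their average $\mathbb E_z$ over independent uniform phases.

We claim that for every Hermitian $A$, independent of $z$, with $\|A\|\le1$ and $\Lambda(A)=0$,

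$$\mathbb E_z|\mathrm{Tr}\,A\tilde\rho_k|^2\le16\,d\,\nu\,k^3\eta^2 . \tag{S11}$$

By convexity, we may start from an eigenvector in a level $e_0\in\mathcal B$. Dilate each injection to an isometry $V$, using the Kraus operators $\sqrt{p_i}\,|i\rangle\langle j|$, where $\sigma(s)=\sum_ip_i|i\rangle\langle i|$. By (b), $\|P_eVP_f\|^2\le d\eta^2$ for distinct $e,f\in\mathcal B$.

Two copies of the purified state are built by $2k$ moves. Each move applies $\sum_{e\in\mathcal B}z_eP_eV$ to one copy. Include an overall factor $z_{e_0}$, and expand the two-copy vector in monomials as $\sum_Rz^R\Psi_R$, with $R$ a multiset of levels. Then $\sum_R\|\Psi_R\|^2\le1$. In $\Psi_R$, both copies are supported on levels that occur in $R$.

Let $W(R)=\sum\|P_eAP_f\|^2$, summed over ordered pairs of distinct levels occurring in $R$. We follow the quantity $\sum_RW(R)\|\Psi_R\|^2$, which starts at zero. Since the $P_e$ are mutually orthogonal, a move changes it to

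$$\sum_R\sum_{e\in\mathcal B}W(R+e)\,\|P_eV\Psi_R\|^2 .$$

Before any move, $|R|\le2k$. If $e\in R$, then $W(R+e)=W(R)$. If $e\notin R$, Cauchy–Schwarz gives $\|P_eV\Psi_R\|^2\le2kd\eta^2\|\Psi_R\|^2$.

Moreover $\sum_e\|P_eAP_f\|^2\le\mathrm{Tr}\,P_fA^2\le\nu$ for $f\in\mathcal B$, so $\sum_{e\notin R}[W(R+e)-W(R)]\le4k\nu$. Each move thus adds at most $8k^2d\nu\eta^2$.

At the end, the compression of $A$ to the levels in $R$ has squared norm at most $W(R)$. Therefore

$$\mathbb E_z|\mathrm{Tr}\,A\tilde\rho_k|^2=\sum_R\langle\Psi_R|A\otimes A|\Psi_R\rangle\le\sum_RW(R)\|\Psi_R\|^2,$$

which proves (S11).

**Step 2: comparison with dephasing.** For $0\le O\le\mathbb 1$, set $O_T=O$ and $O_{k-1}=\mathcal R_{\sigma(s_k)}^\dagger(P_{\mathcal B}\Lambda(O_k)P_{\mathcal B})$. These operators lie between $0$ and $\mathbb 1$ and do not depend on $z$. Telescoping gives

$$\mathrm{Tr}\,O(\tilde\rho_T-\tilde\omega_T)=\sum_{k=1}^T\mathrm{Tr}\big[(O_k-\Lambda(O_k))\tilde\rho_k\big].$$

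By (S11), the root mean square of this quantity is at most $\epsilon=4\sqrt{d\nu}\,T^{5/2}\eta$.

It remains to remove the projections. By (c), $\|\omega_T-\tilde\omega_T\|_1=1-\mathrm{Tr}\,\tilde\omega_T$ has input average at most $\eta$. Taking $O=\mathbb 1$ above shows that $1-\mathrm{Tr}\,\tilde\rho_T$ has average at most $\eta+\epsilon$.

The purifications of $\rho_T$ and $\tilde\rho_T$ differ by a sum of $T+1$ vectors, one for each projection. Their squared norms add up to $1-\mathrm{Tr}\,\tilde\rho_T$. Hence $\|\rho_T-\tilde\rho_T\|_1\le2\sqrt{(T+1)(1-\mathrm{Tr}\,\tilde\rho_T)}$.

The upper long-time average of $\Delta$ is therefore at most

$$\eta+N\epsilon+2\sqrt{(T+1)(\eta+\epsilon)}=e^{-\Omega(n)} .$$

By Markov's inequality, $\Delta\le1/(ST^2)$ outside a set of $\Delta t$ of upper density $e^{-\Omega(n)}$. Fix a $\Delta t$ outside this set.

**Step 3: the capacity of a finite run.** Let $y=S^{-1}\sum_af(x_a)$ be centered with unit variance, so that $\mathbb Ef^2\le S$. Put $h_j=\mathbb E[yg_{T-j}]$ for $0\le j\le T-w$. As before, $\|h\|^2\le w$.

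Define $\tilde h_j$ in the same way, but with $\omega_T$ in place of $\rho_T$ and with $f$ set to zero where $|f|>S\tau$. Then

$$|h_j-\tilde h_j|\le\|g\|_\infty(\tau^{-1}+S\tau\Delta)=O(1/\tau),\qquad\tilde h_j=\mathrm{Tr}\big[\tilde O\,M^j\,\mathcal G\,M^{T-w-j}\rho_0\big].$$

Here $\|\tilde O\|\le S\tau$, and $\mathcal G$ is the average of $w$ consecutive steps weighted by $g$. Its induced trace norm is at most $\|g\|_\infty$.

Set $t=\lfloor\tau/4\rfloor$, $k=\lceil\ln(S\tau^3)\rceil$ and $L=\lfloor\sqrt{\kappa t/k}/(16e)\rfloor$. If $L=0$, the claimed bound follows from $C(\tau)\le1$. Otherwise $k\le t$ and $2kL\le t$.

On the range of $\Lambda$, Lemma 1 expresses $(1-M)^iM^t$ as a polynomial in the channel $\mathcal N$. For $i\le k$ it has at most $\tau$ coefficients. Their $\ell^1$ norm is at most $\sqrt\tau$ times the maximum of the polynomial on the unit circle.

For $|\zeta|=1$ and $\lambda=c+(1-c)\zeta$, we have $|\lambda|^2=1-\kappa|1-\lambda|^2$. Therefore

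$$\|(1-M)^iM^t\|_{1\to1}\le\sqrt\tau\,\sup_{u\ge0}u^ie^{-\kappa tu^2/2}\le\sqrt\tau\,\Big(\frac k{\kappa t}\Big)^{i/2}.$$

A finite difference in $j$ places a factor $\pm(1-M)$ on one side of $\mathcal G$ or the other. For $|j-\tau|\le2t$, both powers of $M$ in $\tilde h_j$ are at least $t$. So every $k$-th difference of $\tilde h$ within this range has modulus at most

$$\|g\|_\infty\,S\tau^2\Big(\frac{4k}{\kappa t}\Big)^{k/2}. \tag{S12}$$

We now split $h_\tau$ with a low-pass filter. Let $\Phi_0(\theta)=\big[\sin(L\theta/2)/(L\sin(\theta/2))\big]^2$. It takes values in $[0,1]$, has mean $1/L$, and has nonnegative Fourier coefficients that sum to one. Define

$$\Phi=\sum_{i>k}\binom{2k}i\Phi_0^{\,i}(1-\Phi_0)^{2k-i}.$$

This is a binomial tail probability, so $0\le\Phi\le\min\{1,2\Phi_0\}$. Its degree is at most $2kL\le t$. Its coefficients thus have squared $\ell^2$ norm at most $2/L$ and $\ell^1$ norm at most $\sqrt\tau$.

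The complement $1-\Phi$ is $(1-\Phi_0)^k$ times a trigonometric polynomial whose coefficients have $\ell^1$ norm at most $8^k$. In turn, $1-\Phi_0$ is $1-e^{i\theta}$ times one of norm at most $L$. So convolution with $1-\Phi$ is a combination of $k$-th differences with total weight at most $(8L)^k$. By (S12),

$$|((1-\Phi)*\tilde h)_\tau|\le\|g\|_\infty S\tau^2e^{-k}=O(1/\tau).$$

Finally, $h=\Phi*h+(1-\Phi)*\tilde h+(1-\Phi)*(h-\tilde h)$ at index $\tau$, which gives

$$|h_\tau|\le\sqrt{2w/L}+O(\tau^{-1/2}).$$

Hence $C(\tau)=O(\sqrt{k/\tau})=O\big(\sqrt{\ln(S\tau)/\tau}\big)$. ∎
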